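# Posted Rewards for Patient Reporters: Exponentially Small Overpayment when Reports Are Private and Demand Has Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Participatory sensing systems learn what to pay by posting a reward and counting the reports that arrive. Long-lived reporters can exploit this by withholding reports until the reward rises. We show how to prevent this using only common posted rewards and counts, even when reporters communicate and do not discount the future.

We assume that costs are i.i.d. across trials, that events are independent or substitutes, and that some reward vector within half the reward cap meets demand. Players cannot observe each other's reports or make side payments; a cartel that can do so counts as one player. The requester knows a bound $\omega$ on each player's share of demand and a bound on total capacity.

For a fixed tolerance $\varepsilon$ and a fixed ratio of capacity to demand, our algorithm has expected overpayment $e^{-\Omega(1/\omega)}+O(\log T/T)$ per demanded report over $T$ trials. It meets a $1-\varepsilon$ fraction of total demand, up to the same error. This holds in every Nash and every coarse correlated equilibrium. For coarse correlated equilibria we prove a matching lower bound of $e^{-O(1/\omega)}$.

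## Introduction

A city agency that wants traffic reports rarely knows what its residents expect to be paid. The PISCES framework of Biswas et al. (2015) learns this by trial. It posts a reward for each event, pays everyone who reports, and uses the counts to search for the least reward that meets demand. Its guarantee is a reward no larger than the optimum, together with a $1-\varepsilon$ fraction of the desired reports.

That guarantee assumes that reporters consider only the current reward. If they boycott the search, the algorithm returns the maximum reward. Breaking the boycott gains a reporter at most her earnings during the search, while the inflated reward lasts indefinitely. A larger crowd does not remove the problem. Biswas et al. list collusion as future work. We address collusion by withholding, which raises three difficulties.

- *Patient reporters*: The same people return in every trial and may value the last trial as much as the first.
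- *Common rewards*: Nobody is excluded or paid a personal rate. A reporter who takes part in a boycott loses no future business.
- *Tacit enforcement*: The reward must respond to the counts, so it reveals information about them. Reporters can use it to detect defections, and can punish a defection at one event by their conduct at another.

**Contributions:** We give an algorithm, ANCHOR, for stationary costs and for independent or substitute events. It requires that reports are private and that the reward cap is at least twice a sufficient reward. Let $\omega$ bound the share of demand that one reporter or cartel can supply, and fix the ratio of total capacity to demand.

1. In every Nash or coarse correlated equilibrium, the expected overpayment per demanded report is
$$O\left(\varepsilon^{-1}e^{-c\varepsilon^2/\omega}+\varepsilon^{-2}\,\frac{\log T}{T}\right).$$
The unmet fraction of total demand is at most $\varepsilon$ plus the same quantity (Theorem 1). No smoothness or elasticity of supply is needed.
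2. Any algorithm with finitely many reward levels that collects a $1-\varepsilon$ fraction of demand from honest reporters, where $\varepsilon\le1/4$, has a coarse correlated equilibrium with overpayment at least $\frac{\omega}{2}e^{-4\varepsilon/\omega}$ per demanded report (Theorem 2).

For fixed $\varepsilon$, a market of effective size $1/\omega=\Theta(\log T)$ therefore suffices for logarithmic total overpayment. For coarse correlated equilibria this size is also necessary.

The main idea is that overpayment can be bounded in terms of itself. With suitable noise, a reporter will sacrifice only a small fraction of the amount by which her attainable earnings deviate from their competitive level. Rewards can stay above that level only through such sacrifices. Upward deviations are then a small fraction of all deviations, so the downward ones outweigh them.

## Related Work

**Adaptive posted prices**: For one event and honest reporters, the problem is noisy binary search (Karp and Kleinberg 2007; Gretta and Price 2023). Roth, Ullman, and Wu (2016) learn prices that induce a target bundle from a myopic agent. Yu, Ma, and Wierman (2022) study drivers who go offline together to trigger surge prices, and analyze price floors as a remedy.

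**Learning from non-myopic agents**: A single buyer who does not discount can force linear revenue regret (Amin, Rostamizadeh, and Syed 2013). Positive results limit the agents' patience or participation (Huang, Liu, and Wang 2018; Huh and Kandasamy 2024), or use personalized prices (Kanoria and Nazerzadeh 2021). Dai, Golrezaei, and Jaillet (2025) handle long-term constraints with auction payments and a fixed discount factor. They exhibit an equilibrium with $\tilde O(\sqrt T)$ welfare regret.

**Noise as an obstacle to collusion**: The idea that noise makes small players act as price takers goes back to Green (1980) and Sabourian (1990). McSherry and Talwar (2007) connected differential privacy to incentives, and Hsu et al. (2016) applied it to price adjustment. Closest to our work, Pai, Roth, and Ullman (2014) show that differentially private signals force approximately myopic play. Their error is linear in the privacy parameter and diverges as the discount factor tends to one. We use the same principle. The new elements are the self-bounding argument and a search rule whose total information leak is small enough to give the optimal exponential order.

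**Convergence to competition**: Classical rates for double auctions are polynomial in the number of traders (Rustichini, Satterthwaite, and Williams 1994). They do not allow the demand slack that we inherit from PISCES. Maiti et al. (2026) prove exponentially decaying profits in coarse correlated equilibria of the Bertrand game. There a deviator can capture the market by undercutting, which our reporters cannot do.

**Tools**: The hyperbolic sine parametrization appears in the mirror descent method of Ghai, Hazan, and Singer (2020). Lemma 2 is in the spirit of weak calibration (Kakade and Foster 2004). The Gaussian moment calculation in Lemma 3 is standard in privacy accounting (Bun and Steinke 2016). The minimax step in Theorem 2 follows Hart and Schmeidler (1989).

## Framework

### System Model and Requirements

There are $m$ events and $T\ge2$ trials. Event $j$ has demand $d_j>0$ per trial, and $D=\sum_jd_j$. The requester commits to an algorithm. In trial $t$ it posts rewards $r_t\in[0,2]^m$, observes the vector $N_t$ of report counts, and pays $r_t\cdot N_t$.

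A *player* is a reporter or a cartel acting as one. Player $i$ submits an integer bundle $x_{it}$ with $0\le x_{it}\le s_i$, and $N_t=\sum_ix_{it}$. The requester knows $T$, $d$, and numbers $\omega>0$ and $K\ge1$ such that
$$\sum_j(s_{ij}/d_j)^2\le\omega^2\ \text{ for all } i,\qquad \sum_is_{ij}\le Kd_j\ \text{ for all } j.$$
For one event and individual reporters, we can take $\omega=1/d$. The operations $\wedge$, $\vee$ and $(\cdot)_+$ act coordinatewise.

### Reporter Profiles

**Availability and costs.** In trial $t$, player $i$ learns a cost function $c_{it}$ on her bundles, with values in $[0,\infty]$ and $c_{it}(0)=0$. Bundles of infinite cost are unavailable. The cost profiles are i.i.d. across trials, with arbitrary correlation between players. Their law is unknown to the requester.

The player's payoff is $\sum_t(r_t\cdot x_{it}-c_{it}(x_{it}))$. Define
$$v_{it}(r)=\max_x\,(r\cdot x-c_{it}(x)),\qquad V(r)=\mathbb E\sum_iv_{it}(r).$$
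A bundle attaining the maximum is *honest*.

We assume that events are *substitutes*, meaning
$$V(r)+V(r')\ge V(r\wedge r')+V(r\vee r').$$
This holds automatically for one event. It also holds when costs add across events, as in PISCES, and when each reporter chooses at most one event.

A vector $r^*$ is *feasible* if honest reporting at $r^*$, with some tie-breaking rule, yields expected counts at least $d$. We assume that some $r^*\in[0,1]^m$ is feasible. For one event, the least feasible reward is the benchmark of Biswas et al.

**Reporting behaviours.** Players see the rewards and may exchange messages or use a mediator. They do not see the counts or other players' reports, and they make no payments to each other.

Formally, a *behaviour* specifies each $x_{it}$ as a function of $r_1,\dots,r_t$, the costs up to trial $t$, and a random seed. The seed is independent of the costs and of the requester's randomness.

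Player $i$ *defects* by reporting honestly in every trial while the other players' functions stay unchanged. She can do this by continuing to send the messages she would otherwise have sent. Let $G_i$ be her expected gain from defecting. For $\Delta\ge0$, a behaviour is *$\Delta$-stable* if $\sum_iG_i\le\Delta$.

Every Nash, correlated or coarse correlated equilibrium of the $T$-trial game is $0$-stable. So is honest reporting.

## Incentive Strategy

We first replace the benchmark by a competitive reward vector.

**Observation 1.** *For every feasible $r^*$ there is a vector $\rho$ with $0\le\rho\le r^*$ such that*
$$V(r)-V(\rho)\ge d\cdot(r-\rho)\quad\text{for all } r\ge0.$$

*Proof.* Let $f(r)=V(r)-d\cdot r$. Let $\sigma\ge d$ be the expected honest counts at $r^*$. The same bundles remain available at any $r$, so $V(r)\ge V(r^*)+\sigma\cdot(r-r^*)$. Hence $f(r\vee r^*)\ge f(r^*)$, and the substitutes condition gives $f(r\wedge r^*)\le f(r)$. A minimizer $\rho$ of $f$ on the box $[0,r^*]$ therefore minimizes $f$ over all $r\ge0$. $\square$

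ANCHOR runs separately for each event. It raises the reward when reports are scarce, lowers it when they are plentiful, and adds noise.

The algorithm works in phases. Each phase has an anchor reward $b$, a time budget $L$ and a movement budget $A$. A phase that stays near its anchor is followed by a slower and finer one. A phase that moves away quickly is followed by a faster and coarser one. Each phase leaks a bounded amount of information, and no behaviour can force many phases.

For a tolerance $\varepsilon\in(0,1]$, set
$$\alpha=\frac\varepsilon2,\quad \eta=\frac{\varepsilon}{40},\quad \theta=\frac{\eta}{1120},\quad \kappa=\frac{\eta\theta}{25\,\omega},\quad F=\max\left\{\frac{3K^2}{\theta^2},\,Te^{-\kappa}\right\}.$$
If $\kappa<1$ or $F>T$, the requester posts zero throughout. Otherwise it runs Algorithm 1.

---

**Algorithm 1** ANCHOR for an event $j$

Set $b\leftarrow0$, $L\leftarrow F$ and $A\leftarrow F$. Repeat the following phase, stopping after trial $T$.

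1. Set $y\leftarrow0$ and $\mathit{clock}\leftarrow0$. Let $I=\{u:0\le b+(A/L)\sinh u\le2\}$.
2. While $\mathit{clock}<2$:
   - Set $p\leftarrow b+(A/L)\sinh y$ and $\delta\leftarrow(\cosh y)/L$.
   - Post $p$, rounded down to a multiple of $1/T$. Observe the count $N$.
   - Set $g\leftarrow N/d_j-(1-\alpha)$. Draw a fresh standard Gaussian $Z$.
   - Set $\hat y\leftarrow y-\delta g/\theta+\sqrt\delta\,Z$.
   - Let $y$ be the point of $I$ nearest to $\hat y$. Add $\delta$ to $\mathit{clock}$.
3. If the phase had at least $L$ trials, it is *long*. Set $b$ to the mean of its values $p$, and set $L\leftarrow4L$ and $A\leftarrow\max\{A/2,F\}$.
4. Otherwise it is *short*. Set $L\leftarrow\max\{L/2,F\}$ and $A\leftarrow4A$.

---

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds in the model above. Let*
$$R=C\left(\frac{KDT}{\varepsilon}\,e^{-c\varepsilon^2/\omega}+\frac{K^2D\log T}{\varepsilon^2}+\frac\Delta\varepsilon\right).$$
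*For every feasible $r^*\in[0,1]^m$ and every $\Delta$-stable behaviour under ANCHOR:*

*(a) The overpayment satisfies $\ \mathbb E\sum_tN_t\cdot(r_t-r^*)\le R$.*

*(b) The total payment satisfies $\ \mathbb E\sum_tN_t\cdot r_t\le T\,d\cdot r^*+R$.*

*(c) The unmet demand satisfies $\ \sum_j\big(d_jT-\mathbb E\sum_tN_{jt}\big)_+\le\varepsilon DT+R$.*

If $\kappa<1$ or $F>T$, then $R\ge DT$ for suitable constants, and zero rewards satisfy the theorem. From now on assume $\kappa\ge1$ and $F\le T$. Put
$$U=6+3\ln(T/F),$$
and note that $U\le9\kappa$.

The proof uses three lemmas. The first two concern one event and hold for every behaviour. The index $u$ ranges over its phases, including an unfinished last one.

**Lemma 1.** *On every run:*

*(i) $1/L\le\delta\le3/F$ in each trial. Each phase has $\sum\delta\le3$ and at most $3L$ trials.*

*(ii) There are at most $U$ phases.*

*(iii) For $z\in[0,2]$ and $S=\sum_t|p_t-z|$,*
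$$\sum_uL_u\le8T+FU,\qquad \sum_u\big(L_u|b_u-z|+A_u\big)\le80S+20FU.$$

*Proof.* Since $1\le\cosh y\le1+|\sinh y|$, we have
$$1/L\le\delta\le1/L+|p-b|/A\le3/F\le1.$$
This proves (i). A short phase has $\sum\delta\ge2$ and fewer than $L$ trials, so it satisfies
$$A\le\sum_{t\text{ in the phase}}|p_t-b|.\tag{1}$$

For (ii), $L$ grows only after a long phase, in which $L\le T$. The budget $A$ grows only after a short phase, in which $A\le2T$ by (1). Thus $LA\le32T^2$ always. The product starts at $F^2$ and at least doubles after each phase. So there are at most $6+2\log_2(T/F)\le U$ phases.

For (iii), let $S_u$ be the part of $S$ from phase $u$. Split the phases into blocks by cutting after each long phase. In the first block, $L=F$.

Consider the block following a long phase $u$ with $n_u\ge L_u$ trials. Its phases share an anchor $b$, and $n_u|b-z|\le S_u$. Its $k$th phase, counting from zero, has $L\le F+4n_u2^{-k}$. Summing over blocks gives
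$$\sum_uL_u\le8T+FU,\qquad\sum_uL_u|b_u-z|\le8S+2FU.$$

After a long phase, $A_{u+1}\le F+A_u/2$. After a short phase, (1) gives $A_{u+1}\le4(S_u+L_u|b_u-z|)$. Hence
$$\sum_uA_u\le FU+\tfrac12\sum_uA_u+4(9S+2FU).$$
So $\sum_uA_u\le72S+18FU$, which completes (iii). $\square$

The next lemma limits how much excess supply can coincide with high rewards. Its error scales with the distance of the rewards from an arbitrary reference point.

**Lemma 2.** *Let $\varphi:[0,2]\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $\varphi(0)\le0\le\varphi(2)$. For every $z\in[0,2]$,*
$$\mathbb E\sum_tg_t\,\varphi(r_t)\le\eta\Big(\mathbb E\sum_t|r_t-z|+FU+T|\varphi(z)|\Big).$$

*Proof.* Extend $\varphi$ continuously by constants outside $[0,2]$. Within a phase, write $p(y)=b+(A/L)\sinh y$ and define
$$\Psi(y)=\theta L\int_0^y\frac{\varphi(p(w))}{\cosh w}\,dw.$$
By the sign conditions on $\varphi$, projection onto $I$ does not increase $\Psi$.

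Monotonicity gives $(\varphi(p(y))-\varphi(b))\sinh y\ge0$. Together with $\int_0^\infty dw/\cosh w=\pi/2$, this yields
$$\Psi(y)\ge-2\theta L|\varphi(b)|.$$
It also yields, almost everywhere,
$$\Psi''(y)=\theta A\varphi'(p(y))-\theta L\varphi(p(y))\frac{\sinh y}{\cosh^2y}\le\theta A+\frac{\theta L|\varphi(b)|}{\cosh y}.$$

Let $\xi=\hat y-y$. Since $\cosh(y+w)\ge e^{-|w|}\cosh y$, Taylor's formula gives
$$\Psi(\hat y)-\Psi(y)\le\frac{\theta\varphi(p)}{\delta}\,\xi+\frac\theta2\,\xi^2e^{|\xi|}\Big(A+\frac{|\varphi(b)|}{\delta}\Big).$$

We have $|g|\le K$ and $\sqrt\delta\le\theta/K\le0.01$. Therefore $|\xi|\le\sqrt\delta(1+|Z|)$. By Cauchy–Schwarz, using $\mathbb E(1+|Z|)^4\le20$ and $\mathbb Ee^{0.02(1+|Z|)}\le3$, we get $\mathbb E_Z[\xi^2e^{|\xi|}]\le8\delta$. Also $\mathbb E_Z\xi=-\delta g/\theta$. Writing $y^+$ for the projected point, we obtain
$$g\,\varphi(p)\le\Psi(y)-\mathbb E_Z\Psi(y^+)+4\theta\big(A\delta+|\varphi(b)|\big).$$

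Sum over trials and take expectations. The potential telescopes within each phase, starting from $\Psi(0)=0$. Use Lemma 1, together with $|\varphi(b)|\le|b-z|+|\varphi(z)|$ and $|\varphi(z)|\le2$:
$$\mathbb E\sum_tg_t\varphi(p_t)\le14\theta\,\mathbb E\sum_u\big(A_u+L_u|\varphi(b_u)|\big)\le14\theta\big(80\,\mathbb ES+22FU+8T|\varphi(z)|\big).$$

Replacing $p_t$ by its rounding $r_t$ changes the left side by at most $K$, and changes $S$ by at most $1$. Since $K+1120\theta\le812\theta FU$ and $\eta=1120\theta$, the lemma follows. $\square$

We now turn to incentives. Fix $\rho$ from Observation 1. Define player $i$'s *sacrifice* in trial $t$ as
$$\ell_{it}=v_{it}(r_t)-\big(r_t\cdot x_{it}-c_{it}(x_{it})\big)\ge0.$$

**Lemma 3.** *For every behaviour and every player $i$,*
$$\mathbb E\sum_t\ell_{it}\le G_i+\eta\,\mathbb E\sum_t|v_{it}(r_t)-v_{it}(\rho)|+4e^{-\kappa}T\|s_i\|_1.$$

*Proof.* Consider the record consisting of the costs, the players' seed and all values $\hat y_{jt}$. It determines all rewards. Given the costs, the seed and the earlier values, the $\hat y_{jt}$ of trial $t$ are independent Gaussians with variances $\delta_{jt}$.

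Let $h_{it}$ be the honest bundle that $i$ submits if she defects. Defection shifts the conditional mean of $\hat y_{jt}$ by $\sqrt{\delta_{jt}}\,\mu_{jt}$, where
$$\mu_{jt}=\frac{\sqrt{\delta_{jt}}\,(x_{it}-h_{it})_j}{\theta d_j}.$$
The likelihood ratio of the record under defection, relative to the original behaviour, is therefore
$$\Lambda=\exp\sum_{j,t}\big(\mu_{jt}Z_{jt}-\mu_{jt}^2/2\big).$$
By Lemma 1, every run satisfies
$$\sum_{j,t}\mu_{jt}^2\le\frac{3U\omega^2}{\theta^2}\le\frac{27\eta^2}{625\kappa}\le\frac{\eta^2}{16\kappa}=:\nu.$$

For every real $q$, the variable $\exp\sum(q\mu_{jt}Z_{jt}-q^2\mu_{jt}^2/2)$ has mean one. Hence $\mathbb E\Lambda^q\le e^{q(q-1)\nu/2}$ whenever $q(q-1)\ge0$.

Take $q=4\kappa/\eta\ge1$. Pointwise,
$$(|\Lambda-1|-\eta)_+\le\Lambda^{q+1}(1+\eta)^{-q}+\Lambda^{-q}(1-\eta)^q.$$
It follows that
$$\mathbb E(|\Lambda-1|-\eta)_+\le2e^{q^2\nu-q\eta/2}=2e^{-\kappa}.$$

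Let $Y=\sum_t(v_{it}(r_t)-v_{it}(\rho))$, so that $|Y|\le2T\|s_i\|_1$. Defection does not change the law of $\sum_tv_{it}(\rho)$, and a defector sacrifices nothing. Thus
$$G_i=\mathbb E\sum_t\ell_{it}+\mathbb E[(\Lambda-1)Y]\ge\mathbb E\sum_t\ell_{it}-\eta\,\mathbb E|Y|-4e^{-\kappa}T\|s_i\|_1.$$
The triangle inequality for $Y$ finishes the proof. $\square$

*Proof of Theorem 1.* Define the upward and downward deviations
$$P=\mathbb E\sum_td\cdot(r_t-\rho)_+,\qquad M=\mathbb E\sum_td\cdot(\rho-r_t)_+.$$
Let $\hat P$ and $\hat M$ be the same quantities with $N_t$ in place of $d$. Put
$$X=P+M,\qquad B=DFU,\qquad\ell=\mathbb E\sum_{i,t}\ell_{it},\qquad\Delta'=\Delta+4e^{-\kappa}KDT.$$

*Step 1: the adjustment rule.* Apply Lemma 2 to event $j$ with $z=\rho_j$. Use first $\varphi(r)=(r-\rho_j)_+$ and then $\varphi(r)=-(\rho_j-r)_+$. Multiplying by $d_j$ and summing over events gives
$$\hat P-(1-\alpha)P\le\eta(X+B),\qquad(1-\alpha)M-\hat M\le\eta(X+B).\tag{2}$$

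*Step 2: high rewards require sacrifices.* The bundle $x_{it}$ is also available at rewards $r_t\wedge\rho$. Hence
$$v_{it}(r_t)-v_{it}(r_t\wedge\rho)\le x_{it}\cdot(r_t-\rho)_++\ell_{it}.$$
The costs of trial $t$ are independent of $r_t$, so
$$\mathbb E\sum_t\big(V(r_t)-V(r_t\wedge\rho)\big)\le\hat P+\ell.\tag{3}$$
The substitutes condition and Observation 1 give
$$V(r)-V(r\wedge\rho)\ge V(r\vee\rho)-V(\rho)\ge d\cdot(r-\rho)_+.$$
Therefore
$$P\le\hat P+\ell.\tag{4}$$

*Step 3: sacrifices are a small fraction of deviations.* Each $v_{it}$ is nondecreasing, so
$$|v_{it}(r)-v_{it}(\rho)|\le\big(v_{it}(r)-v_{it}(r\wedge\rho)\big)+\big(v_{it}(\rho)-v_{it}(r\wedge\rho)\big).$$
Put $r=r_t$, sum over $i$ and $t$, and take expectations. The first terms total at most $\hat P+\ell$ by (3). The second terms total at most $M$ by Observation 1.

Lemma 3 and stability now show that $\ell$ is finite and that
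$$\ell\le\Delta'+\eta(\hat P+\ell+M).$$
By (2), $\hat P+M\le2(X+B)$. Thus
$$\ell\le2\Delta'+4\eta(X+B).\tag{5}$$

*Step 4: downward deviations dominate.* Combining (2), (4) and (5) gives
$$\alpha P\le5\eta(X+B)+2\Delta'.$$
Since $\alpha=20\eta$ and $P-M=2P-X$,
$$P-M\le-X/2+B/2+4\Delta'/\alpha.\tag{6}$$

*Step 5: the three guarantees.* Let $R_0=B+4\Delta'/\alpha$. Recall that $\rho\le r^*$, $\alpha\le1/2$ and $\eta\le1/40$.

For (a), inequalities (2) and (6) give
$$\mathbb E\sum_tN_t\cdot(r_t-\rho)=\hat P-\hat M\le(1-\alpha)(P-M)+2\eta(X+B)\le R_0.$$

For (b), apply Lemma 2 with $\varphi(r)=r$ and $z=\rho_j$, and then use (6):
$$\mathbb E\sum_tN_t\cdot r_t\le(1-\alpha)(T\,d\cdot\rho+P-M)+\eta(X+B+T\,d\cdot\rho)\le T\,d\cdot\rho+R_0.$$

For (c), let $X_j$, $B_j$ and $H_j$ be the contributions of event $j$ to $X$, $B$ and $\hat P-(1-\alpha)P$. Since $\rho_j\le1$, Lemma 2 applies to $\varphi(r)=(r-\rho_j)_+-1$ with $z=\rho_j$. It gives
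$$(1-\alpha-\eta)d_jT-\mathbb E\sum_tN_{jt}\le\eta(X_j+B_j)-H_j.$$
The right side is nonnegative by Step 1 for event $j$. Also $\sum_jH_j\ge-\ell$ by (4). Using (5) and $X\le2DT$, the unmet demand is at most
$$(\alpha+\eta)DT+5\eta(X+B)+2\Delta'\le31\eta DT+R_0\le\varepsilon DT+R_0.$$

It remains to bound $R_0$. If $F=Te^{-\kappa}$, then $FU=Te^{-\kappa}(6+3\kappa)\le6Te^{-\kappa/2}$. Otherwise $FU=O(K^2\varepsilon^{-2}\log T)$. Since $\kappa$ is a constant multiple of $\varepsilon^2/\omega$, we have $R_0\le R$ for suitable $C$ and $c$. $\square$

The requester does not need to know how patient the reporters are.

**Corollary 1.** *Suppose each player $i$ instead discounts her payoff by a factor $\beta_i\in(0,1]$. Then (a)–(c) hold with $\Delta=0$ in every Nash equilibrium.*

*Proof.* Apply the proof of Lemma 3 to a defection that starts in trial $\tau$, weighting each trial $t\ge\tau$ by $\beta_i^{t-\tau}$. This defection is unprofitable, so
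$$\sum_{t\ge\tau}\beta_i^{t-\tau}\Big(\mathbb E\ell_{it}-\eta\,\mathbb E|v_{it}(r_t)-v_{it}(\rho)|-4e^{-\kappa}\|s_i\|_1\Big)\le0.$$
Add these inequalities with multiplier $1$ for $\tau=1$ and $1-\beta_i$ for each $\tau\ge2$. Every trial receives total weight one. This gives the inequality of Lemma 3 with $G_i$ replaced by zero, which is all that Step 3 needs. $\square$

**Optimality of ANCHOR:** The exponential term in Theorem 1 cannot be removed. Recall that a coarse correlated equilibrium is a distribution over strategy profiles from which no player gains by opting out in advance and following a strategy of her own.

**Theorem 2.** *Consider one event and $n$ players of capacity $s$, with $d=ns$, so that $\omega=1/n$ and $K=1$. Let $0<\varepsilon\le1/4$. Suppose a possibly randomized algorithm posts rewards from a finite subset of $[0,2]$. Suppose also that it collects at least $(1-\varepsilon)dT$ expected reports from honest players whenever reward $1$ is feasible.*

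*Then for the population with zero costs, where $r^*=0$, there is a coarse correlated equilibrium with expected payment at least*
$$W^*=\frac{sT}{2}(1-2\varepsilon)^n\ \ge\ \frac{\omega\,dT}{2}\,e^{-4\varepsilon/\omega}.$$

*Proof.* First consider another population. Independently for each player and trial, the cost per report is $1$ with probability $2\varepsilon$, and $0$ otherwise. Players report at full capacity when the reward covers their cost, and otherwise submit nothing. Then
$$\mathbb EN_t=(1-2\varepsilon)d+2\varepsilon d\,\Pr[r_t\ge1].$$
The demand guarantee forces $W:=\mathbb E\sum_tr_t\ge T/2$.

Now let all costs be zero. A player *mimics* if she imitates the behaviour above using private coins. When everyone mimics, $W\ge T/2$. In any profile of independent strategies, every player earns at most $sW$, and every mimicking player earns at least $(1-2\varepsilon)sW$.

Fix any mixed strategies $\tau_1,\dots,\tau_n$, and start with everyone mimicking. While some player $i$ who has not yet switched would strictly gain by switching to $\tau_i$, switch her. At each switch,
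$$sW_{\rm new}\ge\text{her new payoff}>(1-2\varepsilon)sW_{\rm old}.$$

There are at most $n$ switches. In the final profile, no player $i$ gains by changing to $\tau_i$. The last player to switch earns at least $W^*$, and if nobody switched then every player does. So the total payment is at least $W^*$.

Finally, consider a finite zero-sum game. A mediator chooses a profile of pure strategies, each mapping reward histories to report counts. An opponent has two kinds of move. It may name a player and a pure deviation, and receive that player's gain from the deviation. Or it may choose to receive $W^*$ minus the expected payment.

Given a mixed strategy of the opponent, let $\tau_i$ be its conditional distribution of deviations for player $i$, chosen arbitrarily if $i$ is never named. The profile constructed above holds the opponent's payoff to at most zero. By the minimax theorem, a single distribution over profiles does so against every move. That distribution is the required equilibrium. $\square$

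Fix $\varepsilon\le1/4$ in the setting of Theorem 2. For small $\omega$ and large $T$, ANCHOR with tolerance $\varepsilon/2$ satisfies that theorem's demand requirement. Hence, as $T\to\infty$, the optimal worst-case overpayment per demanded report over coarse correlated equilibria is
$$\exp\big(-\Theta(1/\omega)\big).$$

The theorems also locate the market size needed for a given horizon. If $1/\omega\ge(\ln T)/(c\varepsilon^2)$, total overpayment is $O(d\log T)$. If $1/\omega\le(\ln T)/(8\varepsilon)$, it can be at least $\omega d\sqrt T/2$.

## Conclusions and Future Work

Under private reporting, the PISCES guarantee survives patient and coordinating reporters in an averaged form. The requester pays no more per report than a fully informed requester facing honest reporters, up to a learning term and a term exponentially small in $1/\omega$. The bounds hold in expectation and are summed over trials, and the demand bound is also summed over events.

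Several questions remain open. The upper and lower exponents, $\varepsilon^2/\omega$ and $\varepsilon/\omega$, match only for fixed $\varepsilon$. Theorem 2 concerns coarse correlated equilibria, so a smaller overpayment may be possible for Nash equilibria. Complementary events and false reports are not covered. Finally, we have run no experiments and have not optimized constants. The proof gives $c\approx10^{-8}$, so guarantees at city scale would need a much tighter analysis.
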